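\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\VN}{V_{\mathrm{N}}}
\newcommand{\VM}{V_{\mathrm{M}}}
\newcommand{\psn}{\hat\beta_{\mathrm{psn}}}
\newcommand{\one}{\mathbf{1}}

\title{Locally Minimax, Stable, and Bounded\\Off-Policy Evaluation without a Model}
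\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kallus and Uehara (2019) gave an off-policy estimator that is bounded, enjoys a form of stability, and has the least asymptotic variance in a family of control variates built from a Q-function model. We determine the best guarantee that any estimator can offer without trusting a model, and we attain it with a bounded and fully stable estimator. The setting is a finite-horizon Markov decision process with general state and action spaces, a known behavior policy, and bounded rewards and importance ratios. The optimal variance is in general neither of the two known semiparametric bounds. It is obtained by multiplying importance ratios along the trajectory and resetting the product to the marginal ratio whenever the state is an atom of its distribution. Our estimator reaches this variance at every process, with no smoothness, realizability, or rate condition. A matching lower bound shows that it is the exact local minimax risk, and that any estimator can beat it only on a meager set of processes. In particular, the Markov efficiency bound is not attainable in general.
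\end{abstract}

\section{Introduction}

In off-policy evaluation (OPE), trajectories logged under a behavior policy are used to estimate the value of a different policy. When the behavior policy is known, the problem can be solved without modeling the environment. This paper asks how accurately it can then be solved.

Existing methods fall into three groups. The first uses importance sampling (IS) \cite{precup}. Its self-normalized version (SNIS) averages the observed rewards with weights that do not depend on them. It is therefore \emph{bounded}, in that it stays in the range of possible returns, and \emph{stable}, in that it does not amplify reward noise. Its variance, however, is usually far from optimal.

The second group adds control variates. The doubly robust (DR) estimator and its relatives \cite{jiang,thomas,mrdr,bibaut} reach the efficiency bound $\VN$ of the \emph{non-Markov} model when the Q-function is estimated consistently, for instance with cross-fitting \cite{drl}. Building on Tan \cite{tan}, Kallus and Uehara \cite{ku} introduced an empirical likelihood estimator, EMP. It is bounded, it selects the best member of a given family of control variates, and it reaches $\VN$ when its Q-function model is correct. Its stability is only partial once the Q-function is fitted to the rewards. No estimator in this group goes below $\VN$, which is typically exponential in the horizon.

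The third group exploits the Markov property and aims at the smaller bound $\VM$ of the Markov model. Tabular marginalized IS (TMIS) reaches $\VM$ on finite spaces \cite{xie,yin}. Double reinforcement learning (DRL) reaches it on general spaces if Q-functions and marginal density ratios are estimated at fourth-root rates \cite{drl}. The recent reweighting method of Li and Jiang \cite{qmmr} has finite-sample guarantees under a realizable Q-function class. Each of these results restricts the environment.

We propose \emph{pooled and stratified normalization} (PSN). At each time step it (1) averages the current weights of trajectories that occupy exactly the same state, and (2) multiplies by the importance ratio and self-normalizes within the cells of a partition. We prove the following; see also Table~\ref{tab:comparison}.
\begin{itemize}
\item PSN is bounded and fully stable. At \emph{every} process, $n$ times its mean squared error (MSE) tends to an explicit constant $V_*\in[\VM,\VN]$ (Theorem~\ref{thm:main}). It is thus at least as efficient as EMP for all Q-function models at once. It can be exponentially better in the horizon even when EMP's model is correct.
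\item $V_*$ is the exact local minimax risk over all estimators (Theorem~\ref{thm:lower}). Even pointwise, an estimator can improve on $V_*$ only on a meager set (Corollary~\ref{cor:generic}).
\item Where $\VM<V_*$, an estimator that is efficient in the sense of DRL at a mixing process has infinite local minimax risk there (Theorem~\ref{thm:price}).
\end{itemize}

Several ingredients are borrowed. Step (1) is the marginalization of \cite{xie,yin}, an instance of conditional IS \cite{liu}. Step (2) is post-stratification; Spear et al.\ \cite{spear} study related state-wise and kernel normalizations for bandits and prove consistency of the latter. The forward recursion of weights, and the telescoping identity used to analyze it, also appear in \cite{qmmr}. For a single time step with known assignment probabilities, efficiency without smoothness is already known; see, e.g., \cite{rafi}. Ritov and Bickel \cite{rb} discovered that information bounds can be unattainable without smoothness, and Robins and Ritov \cite{rr} argued for an asymptotic theory that does not rely on it. Our lower bound hides information in the fine structure of a continuous variable, as do \cite{rb} and the hardness result of Shah and Peters \cite{sp} for conditional independence testing. To our knowledge, the constant $V_*$, its attainment, and the matching lower bound are new.

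\begin{table}[t]
\centering
\caption{Guarantees with a known behavior policy. Always $\VM\le V_*\le\VN$, and $V_*=\VM$ on countable state spaces. A dash means that the property is not guaranteed.}
\label{tab:comparison}
\small
\begin{tabular}{lcccccc}
\toprule
 & SNIS & EMP & Cross-fit DR & TMIS & DRL & PSN\\
\midrule
Limiting variance & $\ge\VN$ & $\ge\VN$ & $\VN$ & $\VM$ & $\VM$ & $V_*$\\
Extra condition & none & none & consistent $\hat q$ & finite spaces & rates & none\\
1-boundedness & yes & yes & -- & yes & -- & yes\\
Stability & yes & partial & -- & yes & -- & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Markov Decision Processes and Off-Policy Evaluation}

The state space $\cX$ and action space $\cA$ are standard Borel. For $t=0,\dots,T-1$, a Markov decision process (MDP) generates
\[
x_t\sim P_t(\cdot|x_{t-1},a_{t-1}),\qquad a_t\sim\pi_b(\cdot|x_t),\qquad r_t\sim P^r_t(\cdot|x_t,a_t),
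\]
where $P_0$ is the initial distribution and $r_t\in[0,R_{\max}]$. The kernels may vary with $t$, as in \cite{drl,yin}; this includes the setting of \cite{ku}. The behavior policy $\pi_b$ and evaluation policy $\pi_e$ are known. They may also vary with $t$, which we suppress. We make one further assumption.

\begin{assumption}\label{as:overlap}
For some $C\ge1$, the ratio $\eta_t(x,a)=\frac{d\pi_e(\cdot|x)}{d\pi_b(\cdot|x)}(a)$ exists and is at most $C$.
\end{assumption}

Let $\cM$ be the set of all resulting trajectory laws $P$, with the total variation distance $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Functions written without arguments are evaluated along the trajectory. Put $\omega_{s:t}=\prod_{k=s}^t\eta_k$, with empty products equal to $1$. For a discount $\gamma\in[0,1]$, the target is
\[
\beta=\beta(P)=\E[G],\qquad G=\sum_{t=0}^{T-1}\gamma^t\omega_{0:t}r_t .
\]
It lies in $[0,B]$, where $B=R_{\max}\sum_{t<T}\gamma^t$. We observe $n$ independent trajectories, indexed by superscripts $(i)$. We write $\E_n$ for their average and $\cD_{x,a}$ for all of their states and actions.

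We absorb the discount into the value functions:
\[
q_t(x,a)=\E\Big[\sum_{k\ge t}\gamma^k\omega_{t+1:k}r_k\,\Big|\,x_t=x,a_t=a\Big],\qquad v_t(x)=\int q_t(x,a)\,\pi_e(da|x),\qquad v_T=0 .
\]
Both take values in $[0,B]$. The residual $e_t=\gamma^tr_t+v_{t+1}-q_t$ satisfies $|e_t|\le B$. Given the trajectory up to $a_t$, it has mean zero and variance $\sigma_t^2(x_t,a_t)$. Let $d_t$ be the law of $x_t$, and let $\At_t=\{x:d_t(\{x\})>0\}$ be its countable set of atoms. The marginal density ratio is $\mu_t(x)=\E[\omega_{0:t-1}|x_t=x]\in[0,C^t]$. Finally, $\cM_c\subset\cM$ consists of the laws for which every $\At_t$ is empty.

\subsection{Existing Bounds, Estimators, and Properties}

\textbf{Efficiency bounds:} For bounded weights $u_t$ that depend on the trajectory up to $a_t$, define
\begin{equation}\label{eq:phi}
\phi[u]=v_0-\beta+\sum_tu_te_t,\qquad V[u]=\E\big[\phi[u]^2\big]=\var(v_0)+\sum_t\E[u_t^2\sigma_t^2].
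\end{equation}
The choice $u_t=\omega_{0:t}$ gives the efficient influence function $\phi_{\mathrm N}$ and bound $\VN$ of the non-Markov model. The choice $u_t=\mu_t\eta_t$ gives $\phi_{\mathrm M}$ and $\VM$ for the Markov model \cite[Theorems 1 and 2]{drl}. \emph{Local efficiency} in \cite{ku} amounts to reaching $\VN$ when the Q-function model is correct.

\textbf{Control variate estimators:} Let $\mathcal G_t$ denote the trajectory up to $x_t$. For bounded functions $m_t$ of the trajectory up to $a_t$, put
\begin{equation}\label{eq:psi}
\psi[m]=G-\beta-\sum_t\omega_{0:t-1}\big(\eta_tm_t-\E[\eta_tm_t|\mathcal G_t]\big).
\end{equation}
The asymptotic variances of DR, of its variance-minimizing versions MDR and REG, and of EMP all equal $\var(\psi[m])$, where $m_t$ is $\gamma^t$ times the limiting control variate \cite[Section 4]{ku}. The four IS estimators have influence functions of the same form, by the delta method and telescoping:
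\begin{center}
\begin{tabular}{llll}
stepwise IS: & $m_t=0$, & stepwise SNIS: & $m_t=\sum_{k\ge t}\gamma^k\E[\omega_{0:k}r_k]$,\\[2pt]
IS: & $m_t=-\sum_{k<t}\gamma^kr_k$, & SNIS: & $m_t=\beta-\sum_{k<t}\gamma^kr_k$.
\end{tabular}
\end{center}
The next three properties come from \cite{ku}. We state stability in the form established in the proof of their Theorem 4.3; Remark~\ref{rem:stab} treats the trajectory-wise form.

\begin{definition}[Intrinsic efficiency]
At every $P\in\cM$, the asymptotic MSE is at most that of DR and of each of the four IS estimators.
\end{definition}

\begin{definition}[1-boundedness]
The estimate always lies in $[0,B]$.
\end{definition}

\begin{definition}[Stability]
Whenever $\var(r_t^{(i)}|\cD_{x,a})\le\tau_t^2$ for all $i$ and $t$, the variance of the estimator given $\cD_{x,a}$ is at most $\sum_t\gamma^{2t}\tau_t^2$.
\end{definition}

Intrinsic efficiency compares an estimator with five competitors. We compare it with all of them.

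\begin{definition}[Local minimaxity]
The local risk of an estimator sequence $\tilde\beta$ at $P$ is
\[
\mathcal R(\tilde\beta,P)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{Q\in\cM:\,\|Q-P\|\le\delta}n\,\MSE_Q[\tilde\beta].
\]
A sequence is locally minimax if it minimizes $\mathcal R(\cdot,P)$ over all sequences, simultaneously for every $P\in\cM$.
\end{definition}

The classical semiparametric bound considers only finitely many fixed directions of perturbation at a time. Corollary~\ref{cor:generic} will show that it is $\mathcal R$ that limits guarantees meant to hold at every $P$.

\section{PSN for Contextual Bandits}\label{sec:cb}

We first describe a single time step and drop the index $t$. Fix finite Borel partitions $\cC_n$ of $\cX\times\cA$, each refining or equal to the previous one, that together generate the Borel $\sigma$-field. We require their sizes $K_n\le n$ to satisfy
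\begin{equation}\label{eq:K}
K_n(\log n)^T=o(\sqrt n).
\end{equation}
Such partitions exist on every standard Borel space, and they do not depend on $P$. On a cube, one may use dyadic grids with about $n^{1/3}$ cells.

Suppose that the observations $(x_i,a_i)$ arrive with weights $u_i\ge0$ that sum to $n$. For a cell $c\in\cC_n$, let
\[
p_{ic}=\pi_e\big(\{a:(x_i,a)\in c\}\,\big|\,x_i\big),\qquad M_c=\sum_iu_ip_{ic},\qquad S_c=\sum_iu_i\eta_i\one_c(x_i,a_i),
\]
where $\eta_i=\eta(x_i,a_i)$. Here $M_c$ is the mass that the evaluation policy would send to $c$, and $S_c$ is the mass that importance sampling puts there. Define new weights $w=\mathsf N(u)$ by
\begin{equation}\label{eq:N}
w_i=\sum_{c:\,S_c>0}\frac{M_c}{S_c}\,u_i\eta_i\one_c(x_i,a_i)+\sum_{c:\,S_c=0}u_ip_{ic}.
\end{equation}
The second sum leaves in place any mass that is destined for a cell with $S_c=0$. Each cell contributes exactly $M_c$ to $\sum_iw_i$, so
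\begin{equation}\label{eq:simplex}
w_i\ge0,\qquad\sum_iw_i=\sum_cM_c=n.
\end{equation}

For $T=1$ we take $u\equiv1$ and set $\psn=\E_n[wr]$. With a single cell this is SNIS. With growing partitions we obtain the following special case of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:cb}
For $T=1$, $\psn$ is 1-bounded and stable, and $n\,\MSE_P[\psn]\to\var(v_0)+\E[\eta_0^2\sigma_0^2]$ for every $P\in\cM$.
\end{corollary}

The limit is the efficiency bound, which Theorem 3.2 of \cite{ku} guarantees for EMP under a correct linear model.

\section{PSN for Reinforcement Learning}

\subsection{The Attainable Variance}

Two trajectories that meet in the same state at the same time have identically distributed futures, so their weights can be averaged without bias. Let $\mathsf\Pi_t$ replace the $i$th entry of a vector in $\mathbb R^n$ by the mean of the entries $j$ with $x_t^{(j)}=x_t^{(i)}$. Let $\mathsf N_t$ be the map \eqref{eq:N} for the data at time $t$. Starting from $w_{-1}\equiv1$, define
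\begin{equation}\label{eq:psn}
\bar w_t=\mathsf\Pi_tw_{t-1},\qquad w_t=\mathsf N_t(\bar w_t),\qquad\psn=\sum_{t=0}^{T-1}\gamma^t\,\E_n[w_tr_t].
\end{equation}
Only identical states are pooled. Pooling all states in a cell would create a bias that, without smoothness, need not be $O(n^{-1/2})$. The estimator does not need to know which states are atoms.

The population counterpart of \eqref{eq:psn} is $\rho_{-1}=1$ and
\begin{equation}\label{eq:rho}
\bar\rho_t=\begin{cases}\mu_t(x_t)&\text{if }x_t\in\At_t,\\ \rho_{t-1}&\text{otherwise,}\end{cases}\qquad\rho_t=\bar\rho_t\eta_t .
\end{equation}
In the notation of \eqref{eq:phi}, set
\[
\phi_*=\phi[\rho],\qquad V_*=V_*(P)=\var(v_0)+\sum_t\E[\rho_t^2\sigma_t^2].
\]
Thus $V_*=\VM$ when the state distributions are discrete, and $V_*=\VN$ on $\cM_c$. The general comparison is exact.

\begin{theorem}\label{thm:compare}
For every $P\in\cM$ and every $m$ as in \eqref{eq:psi},
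\begin{align*}
\var(\psi[m])-\VN&=\sum_t\E\big[\omega_{0:t-1}^2\var\big(\eta_t(q_t-m_t)\,|\,\mathcal G_t\big)\big],\\
\VN-V_*&=\sum_t\E\big[(\omega_{0:t}-\rho_t)^2\sigma_t^2\big],\\
V_*-\VM&=\sum_t\E\big[(\rho_t-\mu_t\eta_t)^2\sigma_t^2\big].
\end{align*}
Moreover, $\E[G\phi_*]=V_*$ and $\E[\phi_{\mathrm M}\phi_*]=\VM$.
\end{theorem}

The first identity is the familiar variance formula for DR \cite{jiang}, and measures the cost of a wrong Q-function. The second measures a cost that EMP pays even with the right one.

\subsection{Efficiency, Boundedness, and Stability}

Two quantities control the error of PSN. With $g_{t,n}$ the conditional mean of $q_t$ given the cell of $\cC_n$ that contains $(x_t,a_t)$, let
\[
\zeta_n(P)=B^{-1}\max_t\E[(q_t-g_{t,n})^2]^{1/2},\qquad\alpha_n(P)=\max_t\sum_{x\in\At_t}\min\{d_t(\{x\}),1/n\}.
\]
Both tend to zero for every $P$, the first by martingale convergence and the second by dominated convergence. Our main result needs no rate for either.

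\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:overlap}, the following hold.
\begin{enumerate}
\item[(a)] For every $n$, $\psn$ is 1-bounded and stable.
\item[(b)] There is a constant $c_0=c_0(C,T)$ such that, for all $P\in\cM$ and $n\ge3$,
\[
\sqrt n\;\E\big[(\psn-\beta-\E_n[\phi_*])^2\big]^{1/2}\le c_0B\Big(\zeta_n(P)+\sqrt{\alpha_n(P)}+\frac{K_n(\log n)^T}{\sqrt n}\Big).
\]
\item[(c)] For every $P\in\cM$, $\sqrt n(\psn-\beta)$ converges in law to $N(0,V_*)$, and
\[
\lim_{n\to\infty}n\,\MSE_P[\psn]=\mathcal R(\psn,P)=V_*(P).
\]
\end{enumerate}
In particular, $\psn$ is intrinsically efficient. Its asymptotic MSE is at most $\VN/n$, and hence at most that of DR, MDR, REG, and EMP with any Q-function model.
\end{theorem}

\begin{remark}\label{rem:stab}
One may instead ask that $\var(\sum_t\gamma^tr_t^{(i)}|\cD_{x,a})\le\tau^2$ for all $i$ imply $\var(\psn|\cD_{x,a})\le\tau^2$. To obtain this as well, replace every $w_t$ by $w_{T-1}$ whenever $\sum_i\max_t(w_t^{(i)}/n)^2>1$. Theorem~\ref{thm:main} remains true for the modified estimator.
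\end{remark}

\subsection{Optimality}

Since $V_*$ can exceed $\VM$, one might hope for a better estimator, perhaps an unbounded or unstable one. The next theorem rules this out. Let $Z$ be standard normal.

\begin{theorem}\label{thm:lower}
For every estimator sequence $\tilde\beta$, every $P\in\cM$, and all $\delta,\Lambda>0$,
\[
\liminf_{n\to\infty}\ \sup_{Q\in\cM:\,\|Q-P\|\le\delta}\E_Q\big[\min\{n(\tilde\beta-\beta(Q))^2,\Lambda\}\big]\ \ge\ \E\big[\min\{V_*(P)Z^2,\Lambda\}\big].
\]
If $P\in\cM_c$, the supremum may be restricted to $\cM_c$. Consequently $\mathcal R(\tilde\beta,P)\ge V_*(P)$, and $\psn$ is locally minimax.
\end{theorem}

The proof attaches a hidden sign to each non-atomic state. The sign is weakly correlated with the current weight $\rho_{t-1}$, and later rewards and transitions depend on it. The process is Markov because the sign is a function of the state. Yet a statistician who never sees that state twice cannot distinguish the process from one that remembers its weight. An atom is seen many times and cannot hide a sign, which explains the reset in \eqref{eq:rho}.

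The lower bound also constrains pointwise guarantees. Both $\cM$ and $\cM_c$ are complete metric spaces (Lemma~\ref{lem:cont}). By Baire's theorem, a meager subset, meaning a countable union of nowhere dense sets, has a dense complement.

\begin{corollary}\label{cor:generic}
Fix any estimator sequence $\tilde\beta$. For all $P$ outside a meager subset of $\cM$, we have $\limsup_nn\,\MSE_P[\tilde\beta]\ge V_*(P)$, and if $\sqrt n(\tilde\beta-\beta)$ converges in law, the limit has second moment at least $V_*(P)$. The same holds in $\cM_c$. In particular, no estimator attains $\VM$ throughout a nonempty open subset of the open set $\{\VM<V_*\}$.
\end{corollary}

This does not contradict \cite{drl}, whose rate conditions restrict $P$. Attaining $\VM$ on such a restricted class has a price. Call $P$ \emph{mixing} if it has kernels with $P_t(\cdot|x,a)\ge\epsilon_0d_t$ for some $\epsilon_0>0$ and all $t,x,a$. Mixing laws are dense in $\cM$ and in $\cM_c$ (see \eqref{eq:Peps}).

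\begin{theorem}\label{thm:price}
Suppose that $P$ is mixing, $\VM(P)<V_*(P)$, and $\tilde\beta-\beta=\E_n[\phi_{\mathrm M}]+o_p(n^{-1/2})$ under $P$. Then $\mathcal R(\tilde\beta,P)=\infty$. If such laws $P$ are dense in a nonempty open subset $U$ of $\cM$ or $\cM_c$, then $\limsup_nn\,\MSE_Q[\tilde\beta]=\infty$ for all $Q\in U$ outside a meager set.
\end{theorem}

In the second case, $\tilde\beta$ is worse than plain IS by an unbounded factor in MSE at a generic point of $U$. It therefore cannot be intrinsically efficient.

\section{A Worked Example}

Take $\cX=[0,1]$, $\cA=\{0,1\}$, and $\gamma=1$. The behavior policy is uniform, and the evaluation policy always plays $1$. Rewards are independent fair coins. Independently of the past, each state is $0$ with probability $p$ and uniform otherwise. This process is mixing, with $\mu_t=1$, $\sigma_t^2=1/4$, $\E[\eta_t^2|x_t]=2$, and constant $v_0$. From \eqref{eq:phi} and \eqref{eq:rho},
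\[
\VM=\frac T2,\qquad\VN=\frac{2^T-1}2,\qquad V_*=\frac12\sum_{t<T}\E[\bar\rho_t^2],
\]
where $\E[\bar\rho_0^2]=1$ and $\E[\bar\rho_t^2]=p+2(1-p)\E[\bar\rho_{t-1}^2]$.

The optimal risk is therefore linear in $T$ for $p>1/2$, quadratic for $p=1/2$, and exponential for $p<1/2$. Neither classical bound depends on $p$. Table~\ref{tab:example} evaluates the formulas. At $p=3/4$, PSN improves exponentially on EMP with a correct model. At $p=0$, the exponential growth is unavoidable although $\VM$ is linear.

\begin{table}[h]
\centering
\caption{Limits of $n\cdot\MSE$ in the example, computed from the formulas.}
\label{tab:example}
\begin{tabular}{rrrrr}
\toprule
$T$ & $\VM$ & PSN, $p=3/4$ & PSN, $p=1/2$ & EMP with correct model ($\VN$)\\
\midrule
2 & 1.0 & 1.125 & 1.25 & 1.5\\
5 & 2.5 & 3.266 & 5.00 & 15.5\\
10 & 5.0 & 7.000 & 16.25 & 511.5\\
20 & 10.0 & 14.500 & 57.50 & 524287.5\\
\bottomrule
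\end{tabular}
\end{table}

\section{Conclusion and Discussion}

Without assumptions on the environment, the Markov property improves first-order accuracy only through states that recur exactly. PSN extracts all of this improvement, and boundedness and stability cost nothing to first order.

The results have limits. The behavior policy must be known, and pooling relies on the Markov property, which IS and EMP do not need for consistency. The horizon is fixed, and our constant $c_0$ is exponential in $T$, so the sample size at which the limit becomes accurate may be large. The lower bound concerns time-varying kernels. If the kernels are known to be constant in time, pooling an atom across time steps may help further, and we leave the exact constant for that model open.

\appendix

\section{Proofs}

Throughout, $D=C^T$, so that $0\le\bar\rho_t,\rho_t\le D$. We write $\|Y\|_p=\E[|Y|^p]^{1/p}$ for random variables and $\|w\|_\infty$ for the largest entry of a weight vector. The symbol $\lesssim$ hides constants that depend only on $C$ and $T$.

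\subsection{The Variance $V_*$}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Telescoping gives $\psi[q]=\phi_{\mathrm N}$. Hence
\begin{equation}\label{eq:psidec}
\psi[m]=\phi_{\mathrm N}+\sum_t\omega_{0:t-1}\big\{\eta_t(q_t-m_t)-\E[\eta_t(q_t-m_t)|\mathcal G_t]\big\}.
\end{equation}
Reveal the trajectory in the order $x_0$; $a_0$; $(r_0,x_1)$; $a_1$; and so on. The summands in \eqref{eq:psidec} are martingale differences at the action steps. The terms of any $\phi[u]$ are martingale differences at the other steps. Their orthogonality gives the first identity, and also
\begin{equation}\label{eq:inner}
\E\big[\phi[u]\phi[u']\big]=\var(v_0)+\sum_t\E[u_tu_t'\sigma_t^2],\qquad\E[G\phi_*]=\E[\phi_{\mathrm N}\phi_*].
\end{equation}

We claim that
\begin{equation}\label{eq:proj}
\E[(\omega_{0:t}-\rho_t)\rho_t^j\,|\,x_t,a_t]=0,\qquad j=0,1.
\end{equation}
We use induction, starting from $\omega_{0:-1}=\rho_{-1}$. Given $(x_{t-1},a_{t-1})$, the state $x_t$ is independent of the earlier trajectory. So the claim at $t-1$ yields $\E[(\omega_{0:t-1}-\rho_{t-1})\rho_{t-1}^j|x_t]=0$. Off $\At_t$ we have $\bar\rho_t=\rho_{t-1}$. On $\At_t$, $\bar\rho_t=\E[\omega_{0:t-1}|x_t]$ is a function of $x_t$. In both cases $\E[(\omega_{0:t-1}-\bar\rho_t)\bar\rho_t^j|x_t]=0$. Since $a_t$ is independent of the past given $x_t$, we may also condition on $a_t$ and multiply by $\eta_t^{j+1}$. This proves \eqref{eq:proj}.

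The case $j=1$ gives $\E[\omega_{0:t}\rho_t\sigma_t^2]=\E[\rho_t^2\sigma_t^2]$. The case $j=0$ gives $\E[\rho_t|x_t,a_t]=\mu_t\eta_t$, and so $\E[\rho_t\mu_t\eta_t\sigma_t^2]=\E[\mu_t^2\eta_t^2\sigma_t^2]$. Expanding the squares and using \eqref{eq:inner} gives the remaining statements.
\end{proof}

\begin{lemma}\label{lem:cont}
The spaces $\cM$ and $\cM_c$ are complete, and $\beta$, $V_*$, $\VM$ are continuous on them. If $\|P-Q\|\le\delta$, then for all $n$,
\[
\alpha_n(Q)\le\alpha_n(P)+\delta,\qquad\zeta_n(Q)^2\le\zeta_n(P)^2+(4D+1)\delta.
\]
\end{lemma}

\begin{proof}
Let $Y\in[0,y]$, and let $g^P,g^Q\in[0,y]$ be versions of the conditional mean of $Y$ given some variable, under arbitrary laws $P$ and $Q$. With $f=\mathrm{sign}(g^P-g^Q)$,
\begin{equation}\label{eq:cond}
\E_P|g^P-g^Q|=\E_P[f(Y-g^Q)]=(\E_P-\E_Q)[f(Y-g^Q)]\le2y\|P-Q\|.
\end{equation}

Suppose that $Q_k\in\cM$ converges to a law $P$. Let $Y$ be a bounded nonnegative function of $r_t$ or of $x_{t+1}$. Under $Q_k$, one function of $(x_t,a_t)$ is the conditional mean of $Y$ both given $(x_t,a_t)$ and given all earlier variables. By \eqref{eq:cond}, the two conditional means also agree under $P$. The same argument shows that actions follow $\pi_b$ under $P$. Thus $\cM$ is closed in the complete space of all trajectory laws. Atomlessness passes to total variation limits, so $\cM_c$ is closed too.

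Now let $P,Q\in\cM$ with $\|P-Q\|\le\delta$. By \eqref{eq:cond}, the functions $q_t,v_t,\mu_t$ of $Q$ differ from those of $P$ by $O(\delta)$ in $L^1(P)$. In particular $\E_P|q_t^Q-q_t^P|\le2DB\delta$. Also $|\beta(Q)-\beta(P)|\le DB\delta$. The countable set $\At_t^Q\setminus\At_t^P$ is null under $P$. The countable set $\At_t^P\setminus\At_t^Q$ is null under $Q$, so it has mass at most $\delta$ under $P$. Induction in \eqref{eq:rho} now gives $\E_P|\rho_t^Q-\rho_t^P|=O(\delta)$. Hence $\phi_*$ and $\phi_{\mathrm M}$ change by $O(\delta)$ in $L^1(P)$. They are uniformly bounded, so $V_*$ and $\VM$ change by $O(\delta)$.

The bound on $\alpha_n$ follows from $\sum_x(d_t^Q(\{x\})-d_t^P(\{x\}))_+\le\delta$. Finally,
\[
\E_Q[(q_t^Q-g_{t,n}^Q)^2]\le\E_Q[(q_t^Q-g_{t,n}^P)^2]\le\E_P[(q_t^P-g_{t,n}^P)^2]+2B\,\E_P|q_t^Q-q_t^P|+B^2\delta.\qedhere
\]
\end{proof}

\subsection{The Upper Bound}

We first analyze one application of \eqref{eq:N}.

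\begin{lemma}\label{lem:step}
Fix $n\ge3$, states $x_i$, and weights $u_i\ge0$ that sum to $n$. Draw $a_i\sim\pi_b(\cdot|x_i)$ independently, and let $w=\mathsf N(u)$ for a partition with $K$ cells. Put $b=C\|u\|_\infty$. Then:
\begin{enumerate}
\item[(i)] $\Pr(\|w\|_\infty>33\,b\log n)\le Kn^{-4}$.
\item[(ii)] $\E\sum_i(w_i-u_i\eta_i)^2\le80Kb^2$.
\item[(iii)] Let $q:\cX\times\cA\to[0,B]$ be measurable, and write $\pi_if=\int f(x_i,a)\pi_e(da|x_i)$. Let $\bar q$ be the function equal on each cell $c$ to $\bar q_c=\sum_iu_i\pi_i(\one_cq)/M_c$, or to $0$ if $M_c=0$. Then
\[
\Big\|\sum_iw_iq(x_i,a_i)-\sum_iu_i\pi_iq\Big\|_2\le\Big(C\sum_iu_i^2\,\pi_i\big[(q-\bar q)^2\big]\Big)^{1/2}+6KBb.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Cells with $M_c=0$ almost surely contribute nothing, and we discard them. Each $S_c$ is a sum of independent terms in $[0,b]$. Its mean is $M_c$, and the second moments of its terms sum to at most $bM_c$. Together with the Chernoff bound, this gives
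\begin{equation}\label{eq:chern}
\var(S_c)\le bM_c,\qquad\Pr(S_c<M_c/2)\le e^{-M_c/(8b)}.
\end{equation}

(i) With probability at least $1-Kn^{-4}$, every cell with $M_c>32b\log n$ has $S_c\ge M_c/2$. For an observation in such a cell, the first sum in \eqref{eq:N} is at most $2b$. In any other cell it is at most $M_c\le32b\log n$. The second sum is at most $u_i\le b$.

(ii) Write $w_i-u_i\eta_i=X_i+X_i'$, where $X_i'$ is the second sum in \eqref{eq:N}. If observation $i$ lies in $c$, then $X_i=u_i\eta_i(M_c/S_c-1)$ when $S_c>0$, and $X_i=0$ otherwise. For $S_c>0$,
\[
\sum_{i\text{ in }c}X_i^2\le\Big(\frac{M_c}{S_c}-1\Big)^2\min(bS_c,S_c^2)\le\frac{2b(M_c-S_c)^2}{M_c}+M_c^2\,\one\{S_c<M_c/2\}.
\]
By \eqref{eq:chern} and $\sup_{y\ge0}y^2e^{-y/8}\le35$, the right side has mean at most $37b^2$. Next, $\sum_iX_i'^2\le b\sum_cM_c\one\{S_c=0\}$. This has mean at most $3Kb^2$, because $\sup_{y\ge0}ye^{-y/8}\le3$. Now use $(X+X')^2\le2X^2+2X'^2$.

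(iii) Let $L_c=\sum_iu_i\eta_i\one_c(x_i,a_i)(q(x_i,a_i)-\bar q_c)$. Then $\E[L_c]=0$ and $|L_c|\le BS_c$. The sum $\sum_cL_c=\sum_iu_i\eta_i(q-\bar q)(x_i,a_i)$ has independent terms and mean zero. Its second moment is therefore at most $C\sum_iu_i^2\pi_i[(q-\bar q)^2]$.

Since $\sum_iu_i\pi_iq=\sum_cM_c\bar q_c$, the difference in (iii) equals $\sum_c(L_c+\xi_c)$, where
\[
\xi_c=\begin{cases}(M_c-S_c)L_c/S_c&\text{if }S_c>0,\\ \sum_iu_ip_{ic}\,(q(x_i,a_i)-\bar q_c)&\text{if }S_c=0.\end{cases}
\]
It remains to show that $\|\xi_c\|_2\le6Bb$. In both cases $|\xi_c|\le B|M_c-S_c|$. If $M_c<b$, then \eqref{eq:chern} gives $\|\xi_c\|_2\le Bb$.

Suppose that $M_c\ge b$. The identity $1/S=1/M+(M-S)/(MS)$ gives
\[
|\xi_c|\le\frac{|M_c-S_c|\,|L_c|}{M_c}+\frac{B(M_c-S_c)^2}{M_c},
\]
and this also holds when $S_c=0$. Each of $S_c-M_c$ and $L_c/B$ can be written as a sum of independent centered terms that are bounded by $2b$ and have total variance at most $bM_c$. Each therefore has fourth moment at most $3(bM_c)^2+4b^3M_c\le7b^2M_c^2$. By Cauchy--Schwarz, $\|\xi_c\|_2\le2\sqrt7Bb\le6Bb$.
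\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Pooling preserves nonnegativity and sums. By \eqref{eq:simplex}, each $w_t/n$ is a probability vector, which gives 1-boundedness. The weights are functions of $\cD_{x,a}$, and all rewards are independent given $\cD_{x,a}$. Hence
\begin{equation}\label{eq:condvar}
\var(\psn|\cD_{x,a})=\sum_t\gamma^{2t}\sum_i(w_t^{(i)}/n)^2\,\var(r_t^{(i)}|\cD_{x,a})\le\sum_t\gamma^{2t}\tau_t^2.
\end{equation}

(b) Write $K=K_n$ and $\lambda=(\log n)^T$. We apply Lemma~\ref{lem:step} with $u=\bar w_t$, conditionally on all trajectories up to $x_t$. Note that $b\le C\|w_{t-1}\|_\infty$.

\emph{Step 1: the largest weight.} By Lemma~\ref{lem:step}(i) and $K\le n$,
\begin{equation}\label{eq:max}
\Pr\Big(\max_t\|w_t\|_\infty>(33C\log n)^T\Big)\le Tn^{-3}.
\end{equation}
Since $\|w_t\|_\infty\le n$ always, $\E\|w_t\|_\infty^2\lesssim\lambda^2$.

\emph{Step 2: convergence of the weights.} Let
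\[
\Delta_t^2=\E\,\E_n[(w_t-\rho_t)^2],\qquad\bar\Delta_t^2=\E\,\E_n[(\bar w_t-\bar\rho_t)^2].
\]
Almost surely, ties among the $x_t^{(i)}$ occur only at atoms. Thus $\mathsf\Pi_t\rho_{t-1}$ and $\bar\rho_t$ agree at all entries with $x_t^{(i)}\notin\At_t$. Condition on the states at time $t$, and consider an atom $x$ that is visited $k\ge1$ times. The corresponding values of $\rho_{t-1}$ are independent and lie in $[0,D]$. They have mean $\mu_t(x)$, as shown in the proof of \eqref{eq:proj}. These $k$ entries thus contribute at most $k\cdot D^2/k$ to the expected squared Euclidean distance between $\mathsf\Pi_t\rho_{t-1}$ and $\bar\rho_t$. The expected number of visited atoms is at most $n\alpha_n$. As $\mathsf\Pi_t$ is an orthogonal projection of $\mathbb R^n$, we get
\[
\bar\Delta_t\le\Delta_{t-1}+D\sqrt{\alpha_n}.
\]
Next, $w_t-\rho_t=(w_t-\bar w_t\eta_t)+\eta_t(\bar w_t-\bar\rho_t)$. Lemma~\ref{lem:step}(ii) and Step 1 give $\Delta_t\lesssim\lambda\sqrt{K/n}+\bar\Delta_t$. Since $\Delta_{-1}=0$,
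\begin{equation}\label{eq:Delta}
\Delta_t+\bar\Delta_t\lesssim\sqrt{\alpha_n}+\lambda\sqrt{K/n}.
\end{equation}

\emph{Step 3: decomposition.} Because $v_t$ depends only on $x_t$, we have $\E_n[w_{t-1}v_t]=\E_n[\bar w_tv_t]$. Substituting $\gamma^tr_t=e_t+q_t-v_{t+1}$ in \eqref{eq:psn} therefore gives
\begin{equation}\label{eq:dec}
\psn-\beta-\E_n[\phi_*]=\sum_t\E_n[(w_t-\rho_t)e_t]+\sum_tI_t,\qquad I_t=\E_n[w_tq_t]-\E_n[\bar w_tv_t].
\end{equation}
Given all trajectories up to $a_t$, the weights $w_t$ and $\rho_t$ are fixed, and the $e_t^{(i)}$ are independent and centered. Hence
\begin{equation}\label{eq:mart}
\sqrt n\,\big\|\E_n[(w_t-\rho_t)e_t]\big\|_2\le B\Delta_t.
\end{equation}

\emph{Step 4: the imbalance $I_t$.} Apply Lemma~\ref{lem:step}(iii) with $q=q_t$. Put $u_i=\bar w_t^{(i)}$ and $\delta_i=u_i-\bar\rho_t^{(i)}$. If $u_i>2D$, then $\delta_i\ge u_i/2$. So in all cases
\[
u_i^2\le2Du_i+4\delta_i^2,\qquad2Du_i\le4D^2+4\delta_i^2.
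\]
The function $\bar q$ minimizes $\sum_iu_i\pi_i[(q_t-g)^2]$ over functions $g$ that are constant on cells. Comparing it with $g_{t,n}$ gives
\begin{align*}
\sum_iu_i^2\pi_i[(q_t-\bar q)^2]&\le\sum_i2Du_i\,\pi_i[(q_t-g_{t,n})^2]+4B^2\sum_i\delta_i^2\\
&\le4D^2\sum_i\pi_i[(q_t-g_{t,n})^2]+8B^2\sum_i\delta_i^2.
\end{align*}
The last line has expectation at most $nB^2(4CD^2\zeta_n^2+8\bar\Delta_t^2)$. Together with Step 1, this yields
\[
\sqrt n\,\|I_t\|_2\lesssim B\big(\zeta_n+\bar\Delta_t+K\lambda/\sqrt n\big).
\]
Combining this with \eqref{eq:Delta}, \eqref{eq:dec}, and \eqref{eq:mart} proves (b).

(c) The bound in (b) tends to zero by \eqref{eq:K}, so the central limit theorem gives the limit law. By the triangle inequality, the bound in (b) at $Q$ also bounds $|(n\,\MSE_Q[\psn])^{1/2}-V_*(Q)^{1/2}|$. Taking $Q=P$ gives the limit of the MSE. By Lemma~\ref{lem:cont}, the supremum of this bound over $\|Q-P\|\le\delta$ has limit superior $O(\sqrt\delta)$, and $V_*$ is continuous. Hence $\mathcal R(\psn,P)=V_*(P)$. The final comparisons follow from Theorem~\ref{thm:compare}.
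\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cb} and Remark~\ref{rem:stab}]
For $T=1$, pooling does not change $w_{-1}\equiv1$, and $\rho_0=\eta_0$. This gives the corollary.

The modified weights in the remark are still functions of $\cD_{x,a}$, satisfy \eqref{eq:simplex}, and always obey $\sum_i\max_t(w_t^{(i)}/n)^2\le1$. The equality in \eqref{eq:condvar} then gives both forms of stability. For the original weights, $\sum_i\max_t(w_t^{(i)}/n)^2\le\sum_t\|w_t\|_\infty/n$. By \eqref{eq:max}, the modification is used with probability at most $Tn^{-3}$ once $n\ge n_0(C,T)$. It changes the estimate by at most $B$, so (b) holds with a larger $c_0$, and (c) follows as before.
\end{proof}

\subsection{The Lower Bound}

For $P\in\cM$ and $\epsilon\in(0,1/4]$, let $P^\epsilon$ have the same reward kernels as $P$ and the transition kernels
\begin{equation}\label{eq:Peps}
P_t^\epsilon(\cdot|x,a)=(1-\epsilon)P_t(\cdot|x,a)+\epsilon\,d_t.
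\end{equation}
Here $P_0=d_0$ is treated as a kernel with a dummy argument. By induction, $P^\epsilon$ has the same state marginals $d_t$ as $P$, and hence the same atoms. It is mixing, and $\|P^\epsilon-P\|\le T\epsilon$.

The next lemma shows that MDPs near $P$ can imitate a non-Markov parametric family whose score is $\phi_*$.

\begin{lemma}\label{lem:hidden}
Fix $P$ and $\epsilon$, and let $\phi_*$ be computed under $P^\epsilon$. There are $\theta_0>0$ and trajectory laws $\bar P_\theta$, $|\theta|\le\theta_0$, not necessarily in $\cM$, with the following properties.
\begin{enumerate}
\item[(i)] $d\bar P_\theta/dP^\epsilon=1+\theta\phi_*+O(\theta^2)$, uniformly over trajectories.
\item[(ii)] The function $\bar\beta(\theta)=\E_{\bar P_\theta}[G]$ satisfies $\bar\beta(0)=\beta(P^\epsilon)$ and $\bar\beta'(0)=V_*(P^\epsilon)$.
\item[(iii)] For all $n\ge2$, $|\theta|\le\theta_0$, $\Lambda>0$, and every estimator $\tilde\beta$,
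\[
\sup_{Q\in\cM:\,\|Q-P\|\le3T\epsilon}\E_Q\big[\min\{n(\tilde\beta-\beta(Q))^2,\Lambda\}\big]\ge\E_{\bar P_\theta}\big[\min\{n(\tilde\beta-\bar\beta(\theta))^2,\Lambda\}\big].
\]
If $P\in\cM_c$, the supremum may be restricted to $\cM_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $v_t$, $\mu_t$, and $\rho_t$ are those of $P^\epsilon$. We suppress the argument $(x_{t-1},a_{t-1})$ of $P_t$, of $P_t^\epsilon$, and of the functions built from them. Put
\[
f_t(y)=v_t(y)-\int v_t\,dP_t^\epsilon,\qquad h_t=\gamma^t\Big(r_t-\int r\,P_t^r(dr|x_t,a_t)\Big).
\]
Then $f_0(x_0)=v_0-\beta(P^\epsilon)$ and $e_t=h_t+f_{t+1}(x_{t+1})$, with $f_T=0$. Therefore
\begin{equation}\label{eq:score}
\phi_*=\sum_{t=0}^{T-1}\big(\rho_{t-1}f_t(x_t)+\rho_th_t\big).
\end{equation}

\emph{Step 1: MDPs with hidden signs.} Take a finite Borel partition $\mathcal B$ of $\cX$. A labeling $s$ assigns a sign $\pm1$ to each pair of a time $t$ and a block of $\mathcal B$. Let $s_t(x)$ be the sign of the block containing $x$ if $x\notin\At_t$, and let $s_t(x)=0$ if $x\in\At_t$. With $\kappa=\epsilon/(2C)$, define $z_{-1}=1$ and
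\[
z_t=\eta_t(x_t,a_t)\times\begin{cases}\kappa^{t+1}\mu_t(x_t)&\text{if }x_t\in\At_t,\\ s_t(x_t)&\text{otherwise,}\end{cases}
\qquad F_t(y)=z_{t-1}\big\{\kappa s_t(y)+\theta\kappa^{-t}f_t(y)\big\}.
\]
Note that $|z_t|\le C$. To generate $x_t$, draw two independent candidates $y_t\sim P_t$ and $y_t'\sim d_t$. Select $y_t'$ with probability
\begin{equation}\label{eq:select}
p_t=\epsilon+\epsilon F_t(y_t')-(1-\epsilon)F_t(y_t)+(1-\epsilon)\theta\kappa^{-t}z_{t-1}\int f_t\,dP_t,
\end{equation}
and select $y_t$ otherwise. Draw $a_t$ from $\pi_b$. Draw $r_t$ with density $1+\theta\kappa^{-t-1}z_th_t$ relative to $P_t^r$.

We have $|p_t-\epsilon|\le\epsilon/2+O(|\theta|)$. So there is $\theta_0>0$, independent of $\mathcal B$ and $s$, such that $p_t\in[0,2\epsilon]$ and the reward density is within $\epsilon$ of $1$ for all $|\theta|\le\theta_0$. For fixed $s$, the variable $z_t$ is a function of $(x_t,a_t)$. The resulting trajectory law $Q_{\theta,s}$ therefore belongs to $\cM$. Coupling step by step gives $\|Q_{\theta,s}-P\|\le3T\epsilon$.

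Augment each trajectory by both candidates and by the indicator $J_t$ that $y_t'$ was selected. As a reference law, use the same procedure with $p_t\equiv\epsilon$ and unchanged rewards. Its trajectory marginal is $P^\epsilon$. The augmented version of $Q_{\theta,s}$ has density
\[
\mathcal L_{\theta,s}=\prod_t\Big(J_t\frac{p_t}\epsilon+(1-J_t)\frac{1-p_t}{1-\epsilon}\Big)\big(1+\theta\kappa^{-t-1}z_th_t\big)\le4^T
\]
relative to the reference law. In particular $Q_{\theta,s}\ll P^\epsilon$, so $Q_{\theta,s}\in\cM_c$ whenever $P\in\cM_c$.

The density $\mathcal L_{\theta,s}$ depends on $s$ only through the labels of the $2T$ candidates. Let $\bar{\mathcal L}_\theta$ be its average when the labels of the non-atomic candidates are replaced by independent uniform signs. This is the density of the procedure in which every non-atomic candidate receives a fresh sign. We define $\bar P_\theta$ as the trajectory law of that procedure.

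\emph{Step 2: proof of (i) and (ii).} Consider the fresh-sign procedure, given the past and its signs. Averaging \eqref{eq:select} over $y_t$ and its label gives $\epsilon(1+F_t(y_t'))$. Averaging $1-p_t$ over $y_t'$ and its label gives $(1-\epsilon)(1+F_t(y_t))$, because $(1-\epsilon)\int f_t\,dP_t+\epsilon\int f_t\,dd_t=0$. Consequently, the selected state $x_t$ and its label $\varsigma_t$ have density
\[
1+\kappa z_{t-1}\varsigma_t+\theta\kappa^{-t}z_{t-1}f_t(x_t).
\]
This density is relative to drawing $x_t\sim P_t^\epsilon$ and then taking $\varsigma_t$ to be a uniform sign off $\At_t$ and $0$ on $\At_t$. Let $\E_\varsigma$ average over independent labels of this kind, with the trajectory fixed and with $\varsigma_t$ in place of $s_t(x_t)$ in $z_t$. Then
\begin{equation}\label{eq:lik}
\frac{d\bar P_\theta}{dP^\epsilon}=\E_\varsigma\prod_t\big(1+\kappa z_{t-1}\varsigma_t+\theta\kappa^{-t}z_{t-1}f_t(x_t)\big)\big(1+\theta\kappa^{-t-1}z_th_t\big).
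\end{equation}
This is a polynomial in $\theta$ with uniformly bounded coefficients.

Put $\Gamma_t=\prod_{k\le t}(1+\kappa z_{k-1}\varsigma_k)$. Averaging the labels from last to first gives $\E_\varsigma[\Gamma_t]=1$, so the constant coefficient is $1$. We claim that
\[
\E_\varsigma[z_t\Gamma_t]=\kappa^{t+1}\rho_t.
\]
This is clear for $t=-1$. If $x_t\in\At_t$, it holds because $z_t=\kappa^{t+1}\rho_t$. Otherwise $z_t=\eta_t\varsigma_t$, and averaging over $\varsigma_t$ gives $\eta_t\kappa\,\E_\varsigma[z_{t-1}\Gamma_{t-1}]$. By induction this equals $\kappa^{t+1}\eta_t\rho_{t-1}=\kappa^{t+1}\rho_t$.

In each term of \eqref{eq:lik} that is linear in $\theta$, the factors from later times again average to $1$. The linear coefficient is therefore
\[
\sum_t\Big(\kappa^{-t}f_t(x_t)\,\E_\varsigma[z_{t-1}\Gamma_{t-1}]+\kappa^{-t-1}h_t\,\E_\varsigma[z_t\Gamma_t]\Big),
\]
which is $\phi_*$ by \eqref{eq:score}. This proves (i). Part (ii) follows from (i) and the identity $\E[G\phi_*]=V_*$ of Theorem~\ref{thm:compare}.

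\emph{Step 3: proof of (iii).} Fix $n$ and $\theta$, and draw the labeling $s$ uniformly. Among $n$ augmented trajectories, say that a collision occurs if two non-atomic candidates with the same time index lie in the same block of $\mathcal B$. If there is no collision, all of the signs involved are independent, so
\[
\E_s\prod_i\mathcal L_{\theta,s}^{(i)}=\prod_i\bar{\mathcal L}_\theta^{(i)}.
\]
Both sides always lie in $[0,4^{Tn}]$. Hence
\begin{equation}\label{eq:tv}
\big\|\E_s[Q_{\theta,s}^{\otimes n}]-\bar P_\theta^{\otimes n}\big\|\le4^{Tn}\Pr\nolimits_{\mathrm{ref}}(\text{collision}).
\end{equation}
Under the reference law, any two of the $2n$ candidates at time $t$ are independent with law $d_t$. Let $\mathcal B$ run through a refining sequence of partitions that separates points. The collision event then decreases to the event that two non-atomic candidates with the same time index are equal, which is null. Thus \eqref{eq:tv} tends to zero, with $n$ fixed.

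Apply this convergence to the bounded functions $G^{(1)}$ and $G^{(1)}G^{(2)}$. We obtain $\E_s[\beta(Q_{\theta,s})^j]\to\bar\beta(\theta)^j$ for $j=1,2$, so $\beta(Q_{\theta,s})\to\bar\beta(\theta)$ in mean square. The loss $y\mapsto\min\{ny^2,\Lambda\}$ is bounded and Lipschitz. The average over $s$ of the risk at $Q_{\theta,s}$ therefore converges to the right side of (iii). Each of these averages is at most the left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdv} in the following form. Suppose that a family $\bar P_\theta$ is differentiable in quadratic mean at $0$ with Fisher information $I>0$, and that $\bar\beta$ is differentiable at $0$. Then, for every estimator sequence and every symmetric loss $\ell\ge0$ that is nondecreasing in the absolute error,
\[
\sup_{H\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{h\in H}\E_{\bar P_{h/\sqrt n}}\Big[\ell\big(\sqrt n\,\{\tilde\beta-\bar\beta(h/\sqrt n)\}\big)\Big]\ge\E\big[\ell\big(\bar\beta'(0)I^{-1/2}Z\big)\big].
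\]

We may assume that $V_*(P)>0$. Take $\epsilon\le\min\{1/4,\delta/(3T)\}$ so small that $V_*(P^\epsilon)>0$, which is possible by Lemma~\ref{lem:cont}. By Lemma~\ref{lem:hidden}(i), the family $\bar P_\theta$ is differentiable in quadratic mean with score $\phi_*$ and $I=V_*(P^\epsilon)$. By part (ii), $\bar\beta'(0)^2/I=V_*(P^\epsilon)$. Take $\ell(y)=\min\{y^2,\Lambda\}$. By part (iii), the left side of the theorem is at least $\E[\min\{V_*(P^\epsilon)Z^2,\Lambda\}]$. Now let $\epsilon\downarrow0$ and use the continuity of $V_*$.

Letting $\Lambda\to\infty$ gives $\mathcal R(\tilde\beta,P)\ge V_*(P)$. Theorem~\ref{thm:main}(c) shows that $\psn$ attains this value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
For positive integers $k$ and $\Lambda$, let $\mathcal E_{k,\Lambda}$ be the set of laws $P$ such that
\[
\E_P\big[\min\{n(\tilde\beta-\beta(P))^2,\Lambda\}\big]\le\E\big[\min\{V_*(P)Z^2,\Lambda\}\big]-1/k\qquad\text{for all }n\ge k.
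\]
For each $n$, both sides are continuous in $P$, so $\mathcal E_{k,\Lambda}$ is closed. If it contained a ball, we could shrink the ball until the right side varied by less than $1/(2k)$ on it. That would contradict Theorem~\ref{thm:lower} at its center. Thus the union of these sets is meager.

Outside the union, the truncated risk has limit superior at least $\E[\min\{V_*Z^2,\Lambda\}]$ for every integer $\Lambda$. The truncated risk is at most $n\,\MSE_P[\tilde\beta]$. If a limit law exists, the truncated risk converges to the truncated second moment of that law. Letting $\Lambda\to\infty$ proves both claims. The same argument applies in $\cM_c$. The last assertion follows from Lemma~\ref{lem:cont} and Baire's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Fix $\delta>0$ and $0<\epsilon\le\min\{\epsilon_0,1/4,\delta/(4T)\}$. The kernels $(P_t-\epsilon d_t)/(1-\epsilon)$, with the reward kernels of $P$, define a law $P'\in\cM$ with the same state marginals. It satisfies $(P')^\epsilon=P$ and $\|P'-P\|\le T\epsilon$. Apply Lemma~\ref{lem:hidden} to $P'$. Then $\bar P_0=P$, and the ball in part (iii) lies within distance $\delta$ of $P$.

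The family $\bar P_\theta$ has score $\phi_*$, and $\E[\phi_{\mathrm M}\phi_*]=\VM$ by Theorem~\ref{thm:compare}. By Le Cam's third lemma \cite[Example 6.7]{vdv}, $\sqrt n(\tilde\beta-\beta(P))$ converges in law to $N(h\VM,\VM)$ under $\bar P_{h/\sqrt n}$. On the other hand, $\sqrt n(\bar\beta(h/\sqrt n)-\beta(P))\to hV_*$. Part (iii) now gives, for all $h$ and $\Lambda$,
\[
\liminf_n\sup_{Q\in\cM:\,\|Q-P\|\le\delta}n\,\MSE_Q[\tilde\beta]\ge\E\Big[\min\big\{\big(\VM^{1/2}Z-h(V_*-\VM)\big)^2,\Lambda\big\}\Big].
\]
Letting $h\to\infty$ and then $\Lambda\to\infty$ shows that the left side is infinite. If $P\in\cM_c$, this holds with the supremum restricted to $\cM_c$.

For the second claim, note that the MSE is a supremum of continuous truncated risks. So for each integer $k$, the set $\{Q:n\,\MSE_Q[\tilde\beta]\le k\text{ for all }n\ge k\}$ is closed. Every ball in $U$ contains a law $P$ as above, so this set contains no ball in $U$. The union over $k$ is therefore meager in $U$, and it contains every $Q$ with $\limsup_nn\,\MSE_Q[\tilde\beta]<\infty$.
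\end{proof}

\end{document}
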